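\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[paper=letterpaper,margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\cI}{\mathcal{I}}
\newcommand{\nnR}{\mathbb{R}_{\geq 0}}
\newcommand{\characteristic}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{On the Approximation Ratio of the Greedy Algorithm for Weakly Submodular Functions over Every Down-Closed Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feldman and Ward recently gave partition matroids on which the standard greedy algorithm has no constant approximation ratio for non-negative monotone $\gamma$-weakly submodular functions. We determine how far this failure extends. For every $\gamma \in (0,1)$ and every individual down-closed constraint in which all singletons are feasible, we find the worst-case ratio of the greedy algorithm up to a factor depending only on $\gamma$. In particular, for fixed $\gamma$, the ratio is constant on a family of such constraints if and only if the size of every infeasible set is at least a constant fraction of the size of the largest feasible set. Thus, the constant guarantee of Das and Kempe extends only to constraints that lie between two cardinality constraints with comparable budgets.

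\medskip

\noindent \textbf{keywords:} submodularity ratio, greedy algorithm, independence system, matroid, girth
\end{abstract}

\section{Introduction}

Many selection problems ask to maximize a monotone set function over a down-closed family of feasible sets, also called an \emph{independence system}. The greedy algorithm applies to all such problems: as long as its solution can be feasibly extended, it makes the most profitable extension by a single element. For linear objectives, its performance is known on each constraint separately. It is optimal exactly on matroids~\cite{edmonds1971matroids,rado1957note}, and in general its ratio is $1/p$, where $p$ is the least number for which the constraint is a $p$-system~\cite{jenkyns1976efficacy,korte1978analysis}. For monotone submodular objectives the ratio is at least $1/(p+1)$~\cite{calinescu2011maximizing,fisher1978analysis}, so the same parameter determines it up to a factor of $2$.

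Objectives arising in sparse regression and experimental design are often not submodular, but have a \emph{submodularity ratio} $\gamma$ that is bounded away from zero~\cite{bian2017guarantees,das2018approximate,elenberg2018restricted}. Such functions are called \emph{$\gamma$-weakly submodular}. Das and Kempe~\cite{das2018approximate}, who introduced this notion, proved a greedy guarantee of $1 - e^{-\gamma}$ under a cardinality constraint, and polynomially many value queries cannot improve on it~\cite{harshaw2019submodular}. Under matroid constraints, constant ratios are obtained by randomized algorithms~\cite{chen2018weakly,fu2026poisson}, and better constants are available under an additional assumption on the objective~\cite{fu2026poisson,thiery2022two}.

The greedy algorithm itself behaves much worse on matroids. Gatmiry and Gomez-Rodriguez~\cite{gatmiry2018nonsubmodular} proved that, for fixed $\gamma$, its ratio is $\Omega(r^{-1/2})$ on matroids of rank $r$. Feldman and Ward~\cite{feldman2026maximizing} showed that some deterioration is unavoidable for every $\gamma < 1$. They obtained a ratio of $O(1/\log r)$ on a matroid that has only two bases. Subsequently, Zhang et al.~\cite{zhang2026weak} determined the ratio on the worst matroid of each rank up to an absolute constant. For fixed $\gamma < 1$ it is $\Theta(r^{-1/2})$.

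In both negative results the constraint is chosen together with the objective. In an application, however, the constraint is given, and these results do not say whether the greedy algorithm can be trusted on it. The example of~\cite{feldman2026maximizing} suggests a pessimistic answer, since its constraint forbids only a single pair of elements. It also shows that the parameter $p$, which is $1$ for all matroids, is no longer the right one. To the best of our knowledge, no replacement for $p$ was known. (Disser and Weckbecker~\cite{disser2024unified} study the complementary question of which objectives suit the greedy algorithm under a cardinality constraint.)

In this paper, we identify the right parameter. Fix $\gamma \in (0,1)$. \emph{Throughout the paper, the constants hidden by $O$, $\Omega$ and $\Theta$ depend only on $\gamma$, and all singletons are assumed to be feasible.} Unlike~\cite{zhang2026weak}, we do not track the dependence of these constants on $\gamma$. Let $\rho_\gamma(\cI)$ be the worst-case approximation ratio of the greedy algorithm on the independence system $(N, \cI)$, over all non-negative monotone $\gamma$-weakly submodular objectives. Define
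\[
	c \triangleq \sqrt{2\ln(1/\gamma)}
	\qquad\text{and}\qquad
	\psi(u) \triangleq \frac{e^{c\sqrt{u}} - 1}{c\sqrt{u}} \quad \text{for $u > 0$, with } \psi(0) \triangleq 1
	\enspace.
\]
A feasible set $S$ \emph{blocks} an element $o$ if $S \cup \{o\} \notin \cI$. Consider a feasible set listed in some order $s_1, \dotsc, s_k$, where $k \geq 1$. The \emph{blocking time} $t_o$ of an element $o$ that it blocks is the least $t$ such that $\{s_1, \dotsc, s_t\}$ blocks $o$, and the \emph{age} of $o$ is $a_o \triangleq 1 + \ln(k/t_o)$. A \emph{trap} consists of such a sequence $s_1, \dotsc, s_k$, a feasible set $O$, and a set $B \subseteq O$ of blocked elements whose ages are within a factor of $2$ of each other. The \emph{strength} of the trap is
\[
	\min\bigg\{\frac{|O|}{k},\; \sum_{o \in B} \psi(a_o)\bigg\}
	\enspace.
\]
Let $\tau_\gamma(\cI)$ be the maximum of $1$ and the strengths of all traps. Our main result is the following.

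\begin{theorem} \label{thm:main}
For every $\gamma \in (0,1)$ and every independence system $(N, \cI)$ in which all singletons are feasible, $\rho_\gamma(\cI) = \Theta(1/\tau_\gamma(\cI))$. This holds for every tie-breaking rule.
\end{theorem}

Theorem~\ref{thm:main} yields a converse to the theorem of Das and Kempe. The \emph{rank} $r$ of an independence system is the largest size of a feasible set, and its \emph{girth} $g$ is the smallest size of an infeasible set ($g \triangleq r + 1$ if there is none). The constraint lies between the cardinality constraints with budgets $g - 1$ and $r$, so $r/(g-1)$ measures its distance from a cardinality constraint.

\begin{theorem} \label{thm:girth}
Let $\gamma \in (0,1)$, let $2 \leq g \leq r + 1$ be integers, and let $R = r/(g-1)$. Every independence system of rank $r$ and girth $g$ obeys
\[
	\Omega(1/R) \leq \rho_\gamma(\cI) \leq O\big(1/\psi(\ln R)\big)
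	\enspace,
\]
and each bound is attained, up to a factor depending only on $\gamma$, by some system of this rank and girth. In particular, $\rho_\gamma$ is bounded away from zero on a family of independence systems with feasible singletons if and only if $r/g$ is bounded on this family.
\end{theorem}

The new part of Theorem~\ref{thm:girth} is the upper bound, which holds for \emph{every} constraint. The lower bound also follows from the argument of~\cite{das2018approximate}, and for submodular functions, guarantees in terms of rank and girth appear already in~\cite{conforti1984submodular}. The upper bound is attained by the matroids with a single circuit, which for $g = 2$ are the matroids of Feldman and Ward. Hence, on their matroids the bound $O(1/\log r)$ improves to $\Theta(\sqrt{\ln r} \cdot e^{-c\sqrt{\ln r}})$, and up to a constant, no constraint of rank $r$ that forbids a pair of elements is better for the greedy algorithm. The parameter $\tau_\gamma$ is also easy to evaluate on standard constraints.

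\begin{corollary} \label{cor:examples}
Let $\gamma \in (0,1)$.
\begin{enumerate}
	\item[(a)] On the partition matroid with $m$ parts, each of capacity $b \geq 1$ and size $b + b'$ for some $b' \geq 1$, we have $\rho_\gamma = \Theta\big(1/\sqrt{m \cdot \min\{m, b, b'\}}\big)$.
	\item[(b)] On every $p$-system of rank $r$, we have $\rho_\gamma = \Omega(1/\sqrt{pr})$. For integers $2 \leq p \leq r$, the matchings of the complete $p$-partite $p$-uniform hypergraph with $r$ vertices in each side have $\rho_\gamma = \Theta(1/\sqrt{pr})$.
\end{enumerate}
\end{corollary}

Our bad instance builds on two earlier ideas. From~\cite{feldman2026maximizing} we take a blocked element whose value grows slowly with the number of auxiliary elements next to it. From~\cite{zhang2026weak} we take the use of many blocked elements, and of a harmonic mean. In both works, the blocking is finished before any auxiliary element is selected. On a prescribed constraint this can be too expensive, because the blocking times may be spread over many scales. We handle all the scales together by letting the blocked elements compete for the auxiliary elements in a resource allocation problem. The matching guarantee iterates an inequality that is used for a single step in~\cite[Lemma~4.3]{zhang2026weak} along a randomly shifted sequence of times.

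\section{Preliminaries}

\paragraph{Set Functions.}

Let $N$ be a finite non-empty ground set. For $f\colon 2^N \to \nnR$, we write $f(T \mid S) \triangleq f(S \cup T) - f(S)$ and $f(e \mid S) \triangleq f(\{e\} \mid S)$. We call $f$ monotone when all these quantities are non-negative. A monotone $f$ is $\gamma$-weakly submodular if
\begin{equation} \label{eq:ws}
	\gamma \cdot f(T \mid S) \leq \sum_{e \in T \setminus S} f(e \mid S)
	\qquad \forall\; S \subseteq T \subseteq N
	\enspace.
\end{equation}
Adding a non-negative linear function to $f$ preserves this property.

\paragraph{Independence Systems.}

An independence system is a pair $(N, \cI)$ in which $\cI \subseteq 2^N$ is non-empty and closed under taking subsets. The members of $\cI$ are the feasible sets. An element that is infeasible on its own can be deleted without affecting the problem, so our assumption about singletons loses no generality. It guarantees that all blocking times are at least $1$. The system is a \emph{$p$-system} if, for every $E \subseteq N$, the sizes of any two maximal feasible subsets of $E$ differ by a factor of at most $p$. Matroids are the $1$-systems. In a partition matroid, $N$ is split into parts with capacities, and a set is feasible if it exceeds no capacity.

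\paragraph{The Greedy Algorithm.}

The algorithm starts from $S_0 = \varnothing$. In iteration $i$, it picks an element $s_i$ maximizing $f(s_i \mid S_{i-1})$ among the elements outside $S_{i-1}$ that $S_{i-1}$ does not block, and sets $S_i = S_{i-1} \cup \{s_i\}$. When no such element exists, it outputs its current set, which we denote by $G$. The ratio $\rho_\gamma(\cI)$ is the infimum of $f(G)/\max_{O \in \cI} f(O)$ over all non-negative monotone $\gamma$-weakly submodular functions $f$ for which the denominator is positive.

\paragraph{The Function \boldmath$\psi$.}

Let $\lambda \triangleq \ln(1/\gamma) = c^2/2$. Since $\psi(u) = \int_0^1 e^{cs\sqrt{u}} \dd s$, we have
\begin{equation} \label{eq:psi}
	1 \leq \psi(u) \leq \psi(u') \leq e^{c(\sqrt{u'} - \sqrt{u})} \cdot \psi(u)
	\qquad \forall\; 0 \leq u \leq u'
	\enspace.
\end{equation}
In particular, $\psi(u) \leq e^{c\sqrt{u}}$. We also use the facts that $\psi(u) \geq c^2u/6$, and that $\psi(u) = \Theta(e^{c\sqrt{u}}/\sqrt{u})$ for $u \geq 1$. For an integer $j \geq 0$, we say that a blocked element $o$ belongs to \emph{class} $j$ if $2^j \leq a_o < 2^{j+1}$. The blocked elements of $O$ in any one class can serve as the set $B$ of a trap.

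\section{Bad Instance} \label{sec:bad}

This section turns a trap into an objective function, which proves the first half of Theorem~\ref{thm:main}.

\begin{proposition} \label{prop:bad}
There are a non-negative monotone $\gamma$-weakly submodular function $f$ and a set $O \in \cI$ with $f(O) > 0$ such that every execution of the greedy algorithm has $f(G) = O(1/\tau_\gamma(\cI)) \cdot f(O)$.
\end{proposition}

Let $\tau = \tau_\gamma(\cI)$. If $\tau < 6$, then $f(S) = |S|$ and a largest feasible set $O$ satisfy the proposition, so assume $\tau \geq 6$. Fix a trap $(s_1, \dotsc, s_k; O; B)$ of strength $\tau$, and keep in $B$ only its $\lceil |B|/2 \rceil$ oldest elements. After this change,
\begin{equation} \label{eq:trap}
	\Psi \triangleq \sum_{o \in B} \psi(a_o) \geq \frac{\tau}{2}
	\qquad\text{and}\qquad
	|O \setminus B| \geq \bigg\lfloor \frac{|O|}{2} \bigg\rfloor \geq \frac{\tau k}{3} \geq 2k
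	\enspace.
\end{equation}
Let $Z \triangleq N \setminus B$, and note that $s_1, \dotsc, s_k \in Z$. Let $t \triangleq \min_{o \in B} t_o$ and $A \triangleq 1 + \ln(k/t)$. All the ages in $B$ lie in $[A/2, A]$.

We view each element of $Z$ as one unit of a divisible resource, and each element of $B$ as a consumer that converts this resource into value. The conversion is based on the function $\phi\colon \nnR \to \nnR$ given by
\[
	\phi(0) \triangleq 0
	\qquad\text{and}\qquad
	\phi'(z) \triangleq
	\begin{cases}
		1 & \text{if $z \leq e^{c^2}$} \enspace,\\
		e^{c\sqrt{\ln z}}/z & \text{if $z \geq e^{c^2}$} \enspace.
	\end{cases}
\]
For $y \geq 0$ and $z > 0$, write $y \oplus z \triangleq yz/(y+z)$, so that $1/(y \oplus z) = 1/y + 1/z$ when $y > 0$. Every $o \in B$ has a payoff function $q_o$ and an activation level $\theta_o$, defined by
\[
	q_o(y) \triangleq \phi\bigg(\frac{y \oplus k}{t_o}\bigg)
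	\qquad\text{and}\qquad
	\theta_o(x) \triangleq \min\bigg\{1, \max\bigg\{0, \frac{x}{t_o} - 1\bigg\}\bigg\}
	\enspace.
\]
The best value obtainable by dividing $z \geq 0$ units among the consumers of a set $Y \subseteq B$ is
\[
	W_x(z, Y) \triangleq \max\bigg\{\sum_{o \in Y} \theta_o(x) \cdot q_o(y_o) \;\bigg|\; y_o \geq 0,\; \sum_{o \in Y} y_o \leq z\bigg\}
	\enspace.
\]
Finally, let $\eta \triangleq 1 - \sqrt{\gamma}$, and define a non-increasing sequence $(\sigma_i)_{i \geq 0}$ by $\sigma_i \triangleq 1/\max\{i, t\}$ for $i < 2k/\eta$ and $\sigma_i \triangleq 0$ otherwise. Our objective function is
\begin{equation} \label{eq:f}
	f(S) \triangleq \sum_{i \colon s_i \in S} 2^{-i} + M \cdot \sum_{i=0}^{x-1} \sigma_i + W_x(x, S \cap B)
	\enspace, \qquad\text{where } x = |S \cap Z|
	\enspace.
\end{equation}
Here $M > 0$ is a constant depending only on $\gamma$, which is chosen in the proof of Lemma~\ref{lem:weak}. The first term of~\eqref{eq:f} breaks ties. The second term is the price we pay for weak submodularity, and the greedy algorithm may collect all of it. The third term is the valuable one, but the activation levels hide each consumer until it has been blocked.

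\begin{observation} \label{obs:basic}
The function $\phi$ is increasing, concave and $1$-Lipschitz, and $z\phi'(z)$ is non-decreasing. There is a constant $\kappa$ such that
\begin{equation} \label{eq:phi}
	\phi(e^u) = \frac{2}{c^2} \cdot (c\sqrt{u} - 1) \cdot e^{c\sqrt{u}} + \kappa
	\qquad \forall\; u \geq c^2
	\enspace,
\end{equation}
and $\phi(e^u) = \Omega(u \cdot \psi(u))$ for $u \geq 1$. Each $q_o$ is increasing and concave, and obeys $0 \leq q_o(y) \leq y/t_o$. The function $f$ is non-negative and monotone.
\end{observation}
\begin{proof}
The expression $c\sqrt{u} - u$ vanishes at $u = c^2$ and decreases from there on. Hence, $\phi'$ is continuous and non-increasing, with values in $(0,1]$. The claim about $z\phi'(z)$ is immediate, and both sides of~\eqref{eq:phi} have the derivative $e^{c\sqrt{u}}$. The ratio $\phi(e^u)/(u\psi(u))$ is continuous and positive on $[1, \infty)$ and tends to $2$, so it is bounded away from zero. The claims about $q_o$ hold because $y \oplus k$ is increasing and concave in $y$, and is at most $y$. Lastly, $f(\varnothing) = 0$, and $W_x(z, Y)$ is non-decreasing in each of $x$, $z$ and $Y$.
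\end{proof}

The weak submodularity of $f$ is established in Lemma~\ref{lem:weak}. We postpone that argument, and first derive the proposition from it.

\begin{proof}[Proof of Proposition~\ref{prop:bad}]
Suppose that the current solution of the greedy algorithm is $\{s_1, \dotsc, s_i\}$ for some $0 \leq i < k$. An element $o \in B$ that is not yet blocked has $i < t_o$. Thus, $\theta_o(i) = 0$, and the marginal contribution of $o$ is $0$. The marginal contribution of $s_j$, for $j > i$, is $M\sigma_i + 2^{-j}$, and that of any other unselected element of $Z$ is $M\sigma_i$. The algorithm must therefore pick $s_{i+1}$. After $k$ iterations all of $B$ is blocked, and hence, $G \subseteq Z$ and
\[
	f(G) \leq 1 + M \cdot \sum_{i \geq 0} \sigma_i \leq 1 + M \cdot \bigg(2 + \ln \frac{2k}{\eta t}\bigg) = O(A)
	\enspace.
\]
Consider now the set $O$. By~\eqref{eq:trap}, it contains at least $\tau k/3 \geq 2k$ elements of $Z$, so all the activation levels are $1$. Let $\alpha \triangleq \tau/(3\Psi) \leq 1$, and give $\alpha k$ units to every $o \in B$. This uses at most $\tau k/3$ units because $|B| \leq \Psi$. By concavity,
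\[
	q_o(\alpha k) \geq \alpha \cdot q_o(k) = \alpha \cdot \phi\bigg(\frac{e^{a_o}}{2e}\bigg) \geq \frac{\alpha}{2e} \cdot \phi(e^{a_o}) = \Omega\big(\alpha A \cdot \psi(a_o)\big)
	\enspace.
\]
Summing over $B$ gives $f(O) = \Omega(\alpha A \Psi) = \Omega(A\tau)$.
\end{proof}

The proof of weak submodularity uses two auxiliary lemmas. The first says that the value of the resource to a group of consumers changes in a controlled way with the amount available.

\begin{lemma} \label{lem:price}
Fix $x > 0$ and $Y \subseteq B$, and let $V(z) \triangleq W_x(z, Y)$. Then, $V$ is concave, and there is $\mu \in [0,1]$ such that
\begin{equation} \label{eq:sandwich}
	\mu \cdot (z - x) \cdot \frac{x}{z} \leq V(z) - V(x) \leq \mu \cdot (z - x)
	\enspace,
\end{equation}
where the first inequality holds for all $z > 0$, and the second for all $z \geq 0$.
\end{lemma}
\begin{proof}
Concavity follows by taking convex combinations of allocations. We claim that, in addition, $V(1/w)$ is a convex function of $w > 0$. The derivative of $\phi(1/w)$ is $-z^2\phi'(z)$ evaluated at $z = 1/w$, which is non-decreasing in $w$ by Observation~\ref{obs:basic}. Thus, $\phi(1/w)$ is convex, and so is $q_o(1/w) = \phi\big(1/(t_o w + t_o/k)\big)$. The claim follows because $V(1/w)$ is the maximum of the convex functions $\sum_{o \in Y} \theta_o(x) \cdot q_o(\alpha_o/w)$ over all non-negative vectors $(\alpha_o)_{o \in Y}$ of sum at most $1$.

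Let $-\mu x^2$ be a subgradient of $V(1/w)$ at $w = 1/x$. Then, $V(z) - V(x) \geq -\mu x^2(1/z - 1/x)$, which is the first inequality. Its left hand side vanishes at $z = x$ and has derivative $\mu$ there. Therefore, a line supporting the concave function $V$ from above at $x$ must have slope $\mu$, which gives the second inequality. Finally, $\mu \geq 0$ since $V$ is non-decreasing, and plugging in $z = 0$ gives $\mu \leq V(x)/x \leq 1/t \leq 1$.
\end{proof}

The second lemma bounds the growth of the payoff functions. It is the step that limits how large $c$ can be.

\begin{lemma} \label{lem:growth}
There is a constant $C$, depending only on $\gamma$, such that for every $o \in B$, real $y \geq 0$ and integer $x > t$,
\[
	\gamma \cdot q_o(y) \leq q_o\big((\gamma y) \oplus x\big) + C\sigma_x \cdot y
	\enspace.
\]
\end{lemma}
\begin{proof}
We first show that, for a suitable $C$,
\begin{equation} \label{eq:core}
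	\gamma \cdot \phi(v) \leq \phi\big((\gamma v) \oplus z\big) + Cv/z
	\qquad \forall\; v, z > 0
	\enspace.
\end{equation}
For $v > 1$, let $u \triangleq \ln v$, $u' \triangleq (\sqrt{u} - c/2)^2 + 2$ and $v' \triangleq e^{u'} = v \cdot e^{-c\sqrt{u} + c^2/4 + 2}$. As $v \to \infty$, we have $\sqrt{u'} = \sqrt{u} - c/2 + 1/\sqrt{u} + O(1/u)$, and so~\eqref{eq:phi} gives
\[
	\ln \frac{\phi(v')}{\phi(v)}
	= c(\sqrt{u'} - \sqrt{u}) + \ln \frac{c\sqrt{u'} - 1}{c\sqrt{u} - 1} + O(1/u)
	= -\lambda + \frac{c}{\sqrt{u}} - \frac{c}{2\sqrt{u}} + O(1/u)
	\enspace.
\]
Hence, there is a constant $v_0 \geq e^{c^2}$ such that every $v > v_0$ obeys both $\phi(v') \geq \gamma\phi(v)$ and $v' \leq \gamma v/2$.

Let $w \triangleq (\gamma v) \oplus z$. If $v \leq v_0$, then concavity and the Lipschitz property yield
\[
	\gamma\phi(v) - \phi(w) \leq \phi(\gamma v) - \phi(w) \leq \gamma v - w = \frac{(\gamma v)^2}{\gamma v + z} \leq v_0 \cdot \frac{v}{z}
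	\enspace.
\]
If $v > v_0$ and $w \geq v'$, then $\phi(w) \geq \gamma\phi(v)$. In the remaining case $w < v' \leq \gamma v/2$, which implies $1/z = 1/w - 1/(\gamma v) \geq 1/(2w)$. Since $s\phi'(s) \leq v\phi'(v) = e^{c\sqrt{u}}$ for all $s \leq v$, we get
\[
	\gamma\phi(v) - \phi(w) \leq \phi(v') - \phi(w) \leq e^{c\sqrt{u}} \cdot \ln\frac{v'}{w} \leq e^{c\sqrt{u}} \cdot \frac{v'}{w} = e^{c^2/4 + 2} \cdot \frac{v}{w} \leq 2e^{c^2/4 + 2} \cdot \frac{v}{z}
	\enspace.
\]
This proves~\eqref{eq:core} with $C = \max\{v_0, 2e^{c^2/4+2}\}$.

We now derive the lemma, which is trivial for $y = 0$. For $y > 0$, let $\bar{y} \triangleq y \oplus k$ and $\hat{y} \triangleq ((\gamma y) \oplus x) \oplus k$. The two payoffs in the lemma are $\phi(\bar{y}/t_o)$ and $\phi(\hat{y}/t_o)$, and
\[
	\frac{1}{\hat{y}} = \frac{1}{\gamma\bar{y}} + \frac{1}{x} - \frac{1 - \gamma}{\gamma k}
	\enspace.
\]
In particular, $\hat{y} \geq (\gamma\bar{y}) \oplus x$. If $x < 2k/\eta$, then $\sigma_x = 1/x$, and the lemma follows from~\eqref{eq:core} with $v = \bar{y}/t_o$ and $z = x/t_o$, because $\bar{y} \leq y$. Otherwise, $x \geq 2k/\eta \geq \gamma k/(1 - \gamma)$, and so $\hat{y} \geq \gamma\bar{y}$. In this case, concavity gives $\phi(\hat{y}/t_o) \geq \gamma\phi(\bar{y}/t_o)$.
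\end{proof}

\begin{lemma} \label{lem:weak}
For a suitable constant $M$, depending only on $\gamma$, the function $f$ of~\eqref{eq:f} is $\gamma$-weakly submodular.
\end{lemma}
\begin{proof}
Let $M' \triangleq 2/\eta + 2C/\eta^2$ and $M \triangleq (6 + M')/(1 - \gamma)$. The first term of~\eqref{eq:f} is linear and non-negative, so we omit it from $f$ for the rest of the proof. Fix $S \subseteq T \subseteq N$, and denote
\[
	x \triangleq |S \cap Z| \enspace, \qquad X \triangleq |T \cap Z| \enspace, \qquad Y \triangleq S \cap B \enspace, \qquad D \triangleq (T \setminus S) \cap B
	\enspace.
\]
Let $V(z) \triangleq W_x(z, Y)$, $U(z) \triangleq W_x(z, Y \cup D) - V(x)$ and $\Delta \triangleq \sum_{o \in D} f(o \mid S)$. Both $V$ and $U$ use the activation levels of $S$. Since $W_{x+1} \geq W_x$,
\begin{equation} \label{eq:marginals}
	\sum_{e \in T \setminus S} f(e \mid S) \geq \Delta + (X - x) \cdot [M\sigma_x + V(x+1) - V(x)]
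	\enspace.
\end{equation}

We begin by bounding the effect of the change in the activation levels. If $\theta_o(X) > \theta_o(x)$, then $x < 2t_o \leq 2k$, and hence, $1/t_o \leq 2\sigma_x$. Moreover, $\theta_o(X) - \theta_o(x) \leq \min\{1, (X-x)/t_o\}$, so for such an element
\[
	X \cdot [\theta_o(X) - \theta_o(x)] \leq (X - x) + x \cdot \frac{X - x}{t_o} \leq 3(X - x)
	\enspace.
\]
As $q_o(y) \leq y/t_o$, replacing the levels $\theta_o(x)$ by $\theta_o(X)$ raises the value of any allocation of at most $X$ units by at most $6\sigma_x(X - x)$. Because $(\sigma_i)$ is non-increasing, it follows that
\begin{equation} \label{eq:gain}
	f(T \mid S) \leq (M + 6)\sigma_x \cdot (X - x) + U(X)
	\enspace.
\end{equation}
Our choice of $M$ guarantees $\gamma(M + 6) + M' \leq M$. Thus, by~\eqref{eq:marginals} and~\eqref{eq:gain}, it suffices to prove
\begin{equation} \label{eq:goal}
	\gamma \cdot U(X) \leq \Delta + (X - x) \cdot [M'\sigma_x + V(x+1) - V(x)]
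	\enspace.
\end{equation}

If $x \leq t$, then all the levels $\theta_o(x)$ vanish, so $U(X) = 0$ and~\eqref{eq:goal} holds. Assume from now on that $x > t$, and let $\mu$ be given by Lemma~\ref{lem:price}. We claim that
\begin{equation} \label{eq:discrete}
	\sqrt{\gamma} \cdot \mu \leq V(x+1) - V(x) + (2/\eta) \cdot \sigma_x
	\enspace.
\end{equation}
Indeed, if $x \geq 2/\eta$, then~\eqref{eq:sandwich} gives $V(x+1) - V(x) \geq \mu x/(x+1) \geq (1 - \eta)\mu = \sqrt{\gamma}\mu$. Otherwise, $\sigma_x = 1/x$, and so $(2/\eta)\sigma_x \geq 1 \geq \mu$. We also record two consequences of the definition of $W_x$. First,
\begin{equation} \label{eq:single}
	f(o \mid S) \geq \theta_o(x) q_o(y) + V(x - y) - V(x)
	\qquad \forall\; o \in D,\; y \in [0, x]
	\enspace.
\end{equation}
Second, for every $z \geq 0$ there are non-negative amounts $(y_o)_{o \in D}$ of sum at most $z$ such that
\begin{equation} \label{eq:split}
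	U(z) = \sum_{o \in D} \theta_o(x) q_o(y_o) + V\bigg(z - \sum_{o \in D} y_o\bigg) - V(x)
	\enspace.
\end{equation}
The rest of the proof depends on how much resource is added.

\paragraph{Case 1: \boldmath$X - x \leq \eta^2 x$.}
The function $y \mapsto V(x) - V(x - y)$ is convex and vanishes at $0$, and is therefore superadditive on $[0,x]$. Hence, \eqref{eq:split} with $z = x$ and~\eqref{eq:single} imply $U(x) \leq \Delta$.\footnote{This is a form of the known submodularity of optimal concave resource allocation. See~\cite{thekumparampil2016combinatorial} for the case of water-filling.} By the first inequality of~\eqref{eq:sandwich}, we also have $U(\sqrt{\gamma}x) \geq V(\sqrt{\gamma}x) - V(x) \geq -\mu\eta x/\sqrt{\gamma}$. The function $U$ is concave by Lemma~\ref{lem:price}, and thus,
\[
	U(X) \leq U(x) + (X - x) \cdot \frac{U(x) - U(\sqrt{\gamma}x)}{\eta x} \leq (1 + \eta) \cdot \Delta + (X - x) \cdot \frac{\mu}{\sqrt{\gamma}}
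	\enspace.
\]
Since $\gamma(1 + \eta) = (1 - \eta)^2(1 + \eta) \leq 1$, multiplying by $\gamma$ and using~\eqref{eq:discrete} proves~\eqref{eq:goal}.

\paragraph{Case 2: \boldmath$X - x > \eta^2 x$.}
Let $(y_o)_{o \in D}$ be the amounts in~\eqref{eq:split} for $z = X$. By the second inequality of~\eqref{eq:sandwich},
\[
	U(X) \leq \mu \cdot (X - x) + \sum_{o \in D} [\theta_o(x) q_o(y_o) - \mu y_o]
	\enspace.
\]
To compare the term of $o$ with $f(o \mid S)$, we give $o$ the amount $y'_o \triangleq (\gamma y_o) \oplus x$, which is less than $x$ and obeys $y'_o x/(x - y'_o) = \gamma y_o$. The first inequality of~\eqref{eq:sandwich} then gives $V(x - y'_o) - V(x) \geq -\gamma\mu y_o$. Together with~\eqref{eq:single}, Lemma~\ref{lem:growth} and $\theta_o(x) \leq 1$, this yields
\[
	f(o \mid S) \geq \theta_o(x) q_o(y'_o) - \gamma\mu y_o \geq \gamma \cdot [\theta_o(x) q_o(y_o) - \mu y_o] - C\sigma_x y_o
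	\enspace.
\]
In the current case, $\sum_{o \in D} y_o \leq X \leq (2/\eta^2)(X - x)$. Summing over $D$, we obtain
\[
	\gamma \cdot U(X) \leq \Delta + (X - x) \cdot [\gamma\mu + (2C/\eta^2) \cdot \sigma_x]
	\enspace,
\]
and~\eqref{eq:goal} follows from~\eqref{eq:discrete} since $\gamma \leq \sqrt{\gamma}$.
\end{proof}

\section{Matching Guarantee} \label{sec:guarantee}

We now show that traps are the only obstacle for the greedy algorithm. The next proposition and Proposition~\ref{prop:bad} together prove Theorem~\ref{thm:main}.

\begin{proposition} \label{prop:guarantee}
For every non-negative monotone $\gamma$-weakly submodular function $f$, every execution of the greedy algorithm and every $O \in \cI$, we have $f(O) = O(\tau_\gamma(\cI)) \cdot f(G)$.
\end{proposition}

Fix $f$ and an execution. Let $\delta_i \triangleq f(s_i \mid S_{i-1})$ for $1 \leq i \leq |G|$, and $\delta_i \triangleq 0$ for $i > |G|$. For real $x \geq 0$, let $\delta(x) \triangleq \delta_{\lfloor x \rfloor + 1}$, so that $\int_0^\infty \delta(x) \dd x \leq f(G)$. The following lemma bounds the marginal contribution of a blocked element by a weighted sum of the gains of the algorithm. The weights are such that different classes mostly charge different iterations. This is the reason that a trap involves only elements of comparable ages.

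\begin{lemma} \label{lem:blocked}
There is a constant $C_0$, depending only on $\gamma$, for which the following holds. Let $1 \leq k \leq |G|$, and let $o$ be a blocked element of class $j$ with respect to $s_1, \dotsc, s_k$. Then,
\[
	f(o \mid S_k) \leq O(\psi(a_o)) \cdot \int_0^k \omega_j\Big(\ln\frac{k}{x}\Big) \cdot \delta(x) \dd x
	\enspace,
\]
where $\omega_j(L) \triangleq 2^{-j/2} + 2^{-j}L \cdot \characteristic[2^{-j}L \leq C_0]$.
\end{lemma}

As in the previous section, we first explain how the lemma is used.

\begin{proof}[Proof of Proposition~\ref{prop:guarantee}]
Let $\tau = \tau_\gamma(\cI)$ and $K \triangleq \lfloor |O|/(2\tau) \rfloor$. Let $k \geq 0$ be the least integer with $\delta_{k+1} \leq f(G)/(K+1)$. Then, $k \leq \min\{K, |G|\}$ and $|O| \cdot \delta_{k+1} \leq 2\tau \cdot f(G)$. Let $B^*$ be the set of elements of $O$ blocked by $S_k$. Every other element of $O \setminus S_k$ is a candidate in iteration $k + 1$. Thus, by monotonicity and~\eqref{eq:ws},
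\[
	\gamma \cdot [f(O) - f(G)] \leq \gamma \cdot f(O \mid S_k) \leq 2\tau \cdot f(G) + \sum_{o \in B^*} f(o \mid S_k)
	\enspace.
\]
If $k = 0$, then $B^*$ is empty and we are done. Otherwise, let $B_j$ be the set of elements of class $j$ in $B^*$. The trap $(s_1, \dotsc, s_k; O; B_j)$ has strength at most $\tau$, whereas $|O|/k \geq 2\tau$. Therefore, $\sum_{o \in B_j} \psi(a_o) \leq \tau$ for every $j$. Summing two geometric series shows that $\sum_{j \geq 0} \omega_j(L) \leq 4 + 2C_0$ for all $L \geq 0$, and so Lemma~\ref{lem:blocked} gives
\[
	\sum_{o \in B^*} f(o \mid S_k) \leq O(\tau) \cdot \int_0^k \sum_{j \geq 0} \omega_j\Big(\ln\frac{k}{x}\Big) \cdot \delta(x) \dd x = O(\tau) \cdot f(G)
	\enspace. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:blocked}]
Write $a = a_o$, and let $P(x) \triangleq f(o \mid S_{\lfloor x \rfloor})$ for $x \in [0, k]$. If $x < t_o$, then $o$ is a candidate in iteration $\lfloor x \rfloor + 1$, and so $P(x) \leq \delta(x)$. Moreover, for $0 \leq x \leq y \leq k$, all the elements of $S_{\lfloor y \rfloor} \setminus S_{\lfloor x \rfloor}$ are candidates in iteration $\lfloor x \rfloor + 1$ because $\cI$ is down-closed. Hence,
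\begin{equation} \label{eq:step}
	\gamma \cdot P(y) \leq \gamma \cdot f(S_{\lfloor y \rfloor} \cup \{o\} \mid S_{\lfloor x \rfloor}) \leq P(x) + y \cdot \delta(x)
	\enspace.
\end{equation}
Consider any sequence $k = x_0 \geq x_1 \geq \dotsb \geq x_{\ell+1} > 0$ with $x_{\ell+1} < t_o$, and let $J \geq 1$ be the first index with $x_J < t_o$. Since $x_{J-1} \geq t_o \geq 1$, we have $P(x_J) \leq x_{J-1}\delta(x_J)$. Applying~\eqref{eq:step} $J$ times, we get
\begin{equation} \label{eq:chain}
	P(k) \leq \gamma^{-J} P(x_J) + \sum_{i=1}^{J} \gamma^{-i} x_{i-1} \delta(x_i) \leq 2\sum_{i=1}^{\ell+1} e^{\lambda i} x_{i-1} \delta(x_i)
	\enspace.
\end{equation}

\paragraph{Choosing the length.}
Let $\ell$ be the least positive integer with $\lambda\ell^2/2 + \ell\ln(\ell/2) \geq a$. Since $a \geq 1$, we have $\ell = \Theta(\sqrt{a})$. We claim that
\begin{equation} \label{eq:length}
	e^{\lambda\ell} = O(\psi(a))
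	\enspace.
\end{equation}
This is clear for $\ell \leq 2$. Otherwise, let $\ell' = \ell - 1$. By minimality, $(\lambda\ell' + \ln(\ell'/2))^2 < c^2 a + \ln^2(\ell'/2)$, and thus,
\[
	\lambda\ell' + \ln(\ell'/2) \leq c\sqrt{a} + \frac{\ln^2(\ell'/2)}{2c\sqrt{a}} = c\sqrt{a} + O(1)
	\enspace.
\]
Exponentiating gives $e^{\lambda\ell} = O(e^{c\sqrt{a}}/\sqrt{a})$, which is~\eqref{eq:length}.

\paragraph{Choosing the sequence.}
Define $h\colon [0, \ell+1] \to [1, \infty)$ by
\[
	h(z) \triangleq
	\begin{cases}
		1 + \lambda(\ell - z) + \ln(1 + \min\{z, \ell - z\}) & \text{if $z \leq \ell$} \enspace,\\
		1 & \text{if $z \geq \ell$} \enspace,
	\end{cases}
\]
and let $H(z) \triangleq \int_0^z h(s) \dd s$ and $\chi(z) \triangleq k \cdot e^{-H(z)}$. The function $h$ is $(\lambda + 1)$-Lipschitz, and
\[
	H(\ell) \geq \ell + \frac{\lambda\ell^2}{2} + 2\int_0^{\ell/2} \ln s \dd s = \frac{\lambda\ell^2}{2} + \ell\ln\frac{\ell}{2} \geq a
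	\enspace.
\]
Pick $\xi$ uniformly at random from $[0,1]$, and set $x_i \triangleq \chi(i - 1 + \xi)$ for $1 \leq i \leq \ell + 1$. Then, $x_{\ell+1} \leq ke^{-a} < t_o$, so~\eqref{eq:chain} applies. For $z = i - 1 + \xi$, we have $i \leq z + 1$ and $x_{i-1} = \chi(\max\{z - 1, 0\}) \leq \chi(z) \cdot e^{h(z) + \lambda + 1}$. Taking the expectation of~\eqref{eq:chain} and using $|\chi'(z)| = h(z)\chi(z)$, we obtain
\begin{equation} \label{eq:integral}
	P(k) \leq 2e^{2\lambda + 1} \int_0^{\ell+1} \frac{e^{\lambda z + h(z)}}{h(z)} \cdot \delta(\chi(z)) \cdot |\chi'(z)| \dd z
	\enspace.
\end{equation}

\paragraph{Bounding the weights.}
For $z \leq \ell$,
\[
	\frac{e^{\lambda z + h(z)}}{h(z)} \leq e^{1 + \lambda\ell} \cdot \frac{1 + \min\{z, \ell - z\}}{1 + \lambda(\ell - z)} = O(e^{\lambda\ell}) \cdot \frac{1 + z}{\ell}
	\enspace.
\]
To see the last step, note that for $z \leq \ell/2$ the denominator is at least $\lambda\ell/2$, while for $z \geq \ell/2$ the fraction is at most $\max\{1, 1/\lambda\}$ and $(1 + z)/\ell \geq 1/2$. The resulting bound holds also for $z \in [\ell, \ell+1]$, where the left hand side is at most $e^{1 + \lambda + \lambda\ell}$. Next, $H(z) \geq \lambda\ell \cdot \min\{z, \ell\}/2$ and $\ell^2 = \Theta(2^j)$, and therefore,
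\[
	\frac{1 + z}{\ell} \leq \frac{2}{\ell} + \frac{2H(z)}{\lambda\ell^2} = O\big(2^{-j/2} + 2^{-j}H(z)\big)
	\enspace.
\]
Since $H(\ell + 1) = O(\ell^2)$, there is a constant $C_0$ such that $2^{-j}H(z) \leq C_0$ throughout $[0, \ell+1]$. By~\eqref{eq:length}, the fraction in~\eqref{eq:integral} is thus at most $O(\psi(a)) \cdot \omega_j(H(z))$. The lemma follows by substituting $x = \chi(z)$, for which $H(z) = \ln(k/x)$.
\end{proof}

\section{Consequences} \label{sec:consequences}

It remains to derive Theorem~\ref{thm:girth} and Corollary~\ref{cor:examples}. Given Theorem~\ref{thm:main}, this only requires counting blocked elements.

\begin{observation} \label{obs:lower}
If a non-empty feasible set $S$ blocks $d$ elements of a feasible set $O$, then $\tau_\gamma(\cI) = \Omega(\min\{|O|/|S|, d\})$.
\end{observation}
\begin{proof}
Order $S$ arbitrarily. Some class $j$ contains at least $2^{-j-1}d$ of the $d$ elements, and each element $o$ of this class has $\psi(a_o) \geq c^2 2^j/6$.
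\end{proof}

\begin{observation} \label{obs:upper}
Let $\beta > 0$. If every feasible set $S$ blocks at most $\beta|S|$ elements of every feasible set, then $\tau_\gamma(\cI) = O(1 + \sqrt{\beta r})$, where $r$ is the rank.
\end{observation}
\begin{proof}
Consider a trap, and order $B$ by blocking times. The $i$-th element $o$ has $t_o \geq i/\beta$, and $|B| \leq \beta k$. Since $\psi(a) \leq e^{c\sqrt{a}} = O(e^{a/2})$, this element has $\psi(a_o) = O(\sqrt{\beta k/i})$. These values sum to $O(\beta k)$, so the strength of the trap is $O(\min\{r/k, \beta k\}) = O(\sqrt{\beta r})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:girth}]
A trap with a non-empty set $B$ has $k \geq g - 1$. Hence, $\tau_\gamma(\cI) \leq R$, which gives the lower bound.

For the upper bound, let $u \triangleq \ln R$ and $b \triangleq e^{c\sqrt{u}} \geq \psi(u)$. We need to show that $\tau_\gamma(\cI) = \Omega(\psi(u))$. Since $\tau_\gamma(\cI) \geq 1$, we may assume that $u$ is large enough to have $b \geq 2$ and $u \geq 4c^2$. The last inequality means that $R \geq b^2$, and in particular, infeasible sets exist. If some maximal feasible set has size at most $r/b$, then it blocks at least $r - r/b \geq r/2$ elements of a feasible set of size $r$. In this case, Observation~\ref{obs:lower} gives $\tau_\gamma(\cI) = \Omega(b)$.

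Suppose then that all maximal feasible sets are larger than $r/b$. Take an infeasible set of size $g$, and write it as $\{s_1, \dotsc, s_{g-1}, o\}$. Let $k \triangleq \lceil r/b^2 \rceil$, and note that $g - 1 \leq k \leq 2r/b^2 \leq r/b$. We can therefore extend the feasible sequence $s_1, \dotsc, s_{g-1}$ to a feasible sequence $s_1, \dotsc, s_k$. Let $O$ be a maximal feasible set containing $o$, and let $B = \{o\}$. This trap has $|O|/k \geq b/2$ and
\[
	a_o \geq \ln\frac{R}{b^2} = u - 2c\sqrt{u} \geq (\sqrt{u} - 2c)^2
	\enspace.
\]
By~\eqref{eq:psi}, $\psi(a_o) \geq e^{-2c^2}\psi(u)$, so the strength of the trap is $\Omega(\psi(u))$.

Finally, we show that both bounds are attained. Let $N$ be the disjoint union of a set $S$ of size $g - 1$ and a set $O$ of size $r$, and let the feasible sets be the subsets of $O$ and the sets of size at most $g - 1$. This system has rank $r$ and girth $g$. Since $S$ blocks all of $O$, Observation~\ref{obs:lower} gives $\tau_\gamma = \Omega(R)$. For the other bound, take $r + 1$ elements, and declare a set feasible unless it contains one fixed set of size $g$. This is a matroid of rank $r$ and girth $g$. A feasible set blocks at most one element, whose age is at most $1 + \ln R$. Thus, $\tau_\gamma \leq \psi(1 + \ln R) \leq e^c \cdot \psi(\ln R)$.
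\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
For part (a), let $d \triangleq \min\{b, b'\}$. The rank is $mb$ and the girth is $b + 1$, so $\tau_\gamma \leq m$. A feasible set $S$ fills at most $|S|/b$ parts to capacity. It blocks elements only in these parts, and in each of them it blocks at most $d$ elements of any feasible set. Observation~\ref{obs:upper} with $\beta = d/b$ therefore gives $\tau_\gamma = O(\sqrt{md})$. Conversely, let $S$ consist of $b$ elements from each of $j \triangleq \lceil \sqrt{m/d}\, \rceil \leq m$ parts, and let $O$ be a base that has $d$ elements outside $S$ in each of these parts. By Observation~\ref{obs:lower}, $\tau_\gamma = \Omega(\min\{m/j, jd\}) = \Omega(\min\{m, \sqrt{md}\})$.

For part (b), suppose that $S$ blocks all the elements of a feasible set $B$ in a $p$-system. Then, $S$ is a maximal feasible subset of $S \cup B$, and hence, $|B| \leq p|S|$. Observation~\ref{obs:upper} gives $\tau_\gamma = O(\sqrt{pr})$. The same bound applies to matchings, since an edge meets at most $p$ edges of a matching. For the converse, identify the edges with the tuples in $\{1, \dotsc, r\}^p$, and let $O$ consist of the $r$ constant tuples. Let $k \triangleq \lfloor \sqrt{r/p} \rfloor \geq 1$, and note that $pk \leq r$. The matching formed by the edges $((i-1)p + 1, \dotsc, ip)$ for $1 \leq i \leq k$ blocks $pk$ edges of $O$. By Observation~\ref{obs:lower}, $\tau_\gamma = \Omega(\min\{r/k, pk\}) = \Omega(\sqrt{pr})$.
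\end{proof}

\end{document}
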